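\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{center}
{\large\bf On Bayes minimax estimation for balanced loss functions}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Summary}\end{center}
We study Bayes estimators of the location $\theta\in\R^d$ of an observable $X$ under the balanced losses (i) $\omega\rho(|\delta-X|^2)+(1-\omega)\rho(|\delta-\theta|^2)$ and (ii) $\ell(\omega|\delta-X|^2+(1-\omega)|\delta-\theta|^2)$, with $0<\omega<1$ and completely monotone $\rho'$ and $\ell'$. Answering a question of Marchand and Strawderman, we obtain generalized Bayes, admissible, and proper Bayes estimators that dominate $X$, for all unimodal spherically symmetric models subject to moment conditions. For normal $X$ and a class of losses (i), we then determine the dimensions in which a proper Bayes minimax estimator exists. For $\omega|\delta-X|^q+(1-\omega)|\delta-\theta|^q$ with $1<q\le2$, there is one if and only if $d>q^2/(q-1)^2$. Strawderman's dimension five is the case $q=2$. The lower bound covers arbitrary priors and requires a growth condition on $\rho$: for a loss of logarithmic growth, we exhibit a proper Bayes minimax estimator in four dimensions.

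\section{Introduction}

Zellner (1994) proposed judging an estimate both by its distance to the unknown parameter and by its distance to a target estimate, such as least squares. For a location vector $\theta\in\R^d$ and the target $X$, two versions of his criterion are
\begin{equation}\label{rho}
\omega\,\rho(|\delta-X|^2)+(1-\omega)\,\rho(|\delta-\theta|^2)
\end{equation}
and
\begin{equation}\label{ell}
\ell\left(\omega|\delta-X|^2+(1-\omega)|\delta-\theta|^2\right),
\end{equation}
where $|\cdot|$ is the Euclidean norm and, throughout this paper, $0<\omega<1$.

When $\rho$ or $\ell$ is the identity, both Bayesian and frequentist questions reduce to squared error loss (Dey et al., 1999; Jafari Jozani et al., 2006), for which Bayes improvements on $X$ are well understood. For normal $X$, Strawderman (1971) constructed proper Bayes minimax estimators when $d\ge5$, Strawderman (1972) ruled out spherically symmetric ones when $d\le4$, and Fourdrinier et al.\ (1998) showed that Student priors can be used. Bayes minimax estimators for various non-normal models are given by Maruyama (2003), Maruyama \& Takemura (2008) and Fourdrinier et al.\ (2013), among others.

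For concave $\rho$ and $\ell$, the known improvements on $X$ are not derived from priors. Building on work for unbalanced concave loss (Brandwein \& Strawderman, 1980; Kubokawa et al., 2015), Marchand \& Strawderman (2020) showed that Baranchik-type estimators dominate $X$ for scale mixtures of normals, when $\rho'$ and $\ell'$ are completely monotone and $\rho'(0)<\infty$. Hobbad et al.\ (2021) extended this to other spherically symmetric models and concave losses. Jafari Jozani et al.\ (2012) studied Bayes estimates under (\ref{rho}) from the posterior point of view. Marchand and Strawderman end their paper by asking for Bayes estimators that dominate $X$, and we know of no earlier answer. The difficulty is that a Bayes estimate is defined only implicitly, as the minimizer of a posterior loss which need not be convex.

We answer this question, and we find that the dimension needed for a proper prior depends on the loss. Suppose that $\rho(t^2)$ behaves like $t^q$ near $0$, with $1<q\le2$, and set $p=q/(q-1)$. For the losses of Marchand and Strawderman, including all those of type (\ref{ell}), one takes $q=p=2$. Our findings are the following.
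\begin{enumerate}
\item[{\bf (I)}] For unimodal spherically symmetric models, subject to moment conditions, the Bayes estimator for the prior $(b^2+|\theta|^2)^{-k/2}$ dominates $X$ when $0<k<q(d-p)$ and $b$ is large. It is admissible when $k>d-p$, and the prior can be chosen proper when $d>p^2$ (Theorem \ref{dom}).
\item[{\bf (II)}] For normal $X$ and a class of losses (\ref{rho}), no proper prior of any shape has a minimax Bayes estimator when $d\le p^2$ (Theorem \ref{non}). In particular, under the loss
\begin{equation}\label{power}
\omega|\delta-X|^q+(1-\omega)|\delta-\theta|^q
\end{equation}
with $1<q\le2$, proper Bayes minimax estimators exist if and only if $d>p^2$. The smallest such dimension is $5$ for $q=2$, $10$ for $q=3/2$ and $17$ for $q=4/3$, however small $\omega$ may be.
\item[{\bf (III)}] Within the class of Marchand and Strawderman, there is a loss for which a proper Bayes estimator of a four-dimensional normal mean dominates $X$ (Theorem \ref{four}).
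\end{enumerate}

A formal expansion in the manner of Brown (1979), which is not used in the proofs, explains the number $p^2$. In suitable units, a small and slowly changing correction $g(X)$ alters the risk by $|g|^q/q+\dv g$. The Bayes correction for a flat prior $\pi$ is $g=|\nabla\log\pi|^{p-2}\nabla\log\pi$. The change in risk then has the sign of the $p$-Laplacian of $\pi^{1/p}$, which for $p=2$ recalls the square-root condition of Stein (1981). The fastest decay that this permits is $\pi(\theta)=|\theta|^{-q(d-p)}$, and this is integrable at infinity exactly when $d>p^2$.

Section 2 contains notation and expansions of the posterior loss. Section 3 gives the dominance results, with one proof for both types of loss. Section 4 gives the non-existence theorem and the four-dimensional example. One technical proof is placed in an Appendix.

\section{Preliminary results}

\subsection{The model and the losses}

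We write $X=\theta+Z$, where the density $f$ of $Z$ is a non-increasing function of $|z|$. All scale mixtures of normals are included. By Anderson (1955), $|a+Z|$ is stochastically larger than $|Z|$ for every $a\in\R^d$. Estimators are non-randomized, $B(x,r)$ is a closed ball, and $c,C$ are positive constants that may change from line to line.

\begin{assumption}\label{A1}
The function $\rho$ or $\ell$ is continuous on $[0,\infty)$, vanishes at $0$, and has a positive, completely monotone derivative on $(0,\infty)$. For loss (\ref{rho}), $\rho'(t)\sim c_0t^{q/2-1}$ as $t\downarrow0$, for some $c_0>0$ and $q\in(1,2]$. For loss (\ref{ell}), we set $q=2$. In both cases $p=q/(q-1)$, so that $p\ge2$.
\end{assumption}

The function $\rho$ is then subadditive, and
\begin{equation}\label{basic}
t\rho'(t)\le\rho(t),\qquad t|\rho''(t)|\le2\{\rho'(t/2)-\rho'(t)\}.
\end{equation}
The same holds for $\ell$. With $a=\delta-x$ and $z=x-\theta$, we write either loss as $L(a,z)=P(a)+W(a,z)$, according to the following table.
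\[
\begin{array}{c|c|c}
&\text{loss (\ref{rho})}&\text{loss (\ref{ell})}\\ \hline
P(a)&\omega\rho(|a|^2)&0\\
W(a,z)&(1-\omega)\rho(|a+z|^2)&\ell\big(|a+(1-\omega)z|^2+\omega(1-\omega)|z|^2\big)\\
\gamma(z)&2(1-\omega)\rho'(|z|^2)&2(1-\omega)\ell'((1-\omega)|z|^2)\\
\lambda(z)&1+\rho(|z|^2)&1+\ell(|z|^2)
\end{array}
\]
Put $D(a,z)=L(a,z)-L(0,z)$. Then
\begin{equation}\label{gam}
\nabla_aW(0,z)=\gamma(z)z,\qquad \gamma(z)|z|^2\le2\lambda(z),\qquad |D(a,z)|\le C\lambda(a)\lambda(z),
\end{equation}
and the difference in risks between $X+g(X)$ and $X$ is $\Delta_g(\theta)=\E\,D(g(\theta+Z),Z)$.

\begin{assumption}\label{A2}
For a given $\eta\ge0$, $\E\{\lambda(Z)|Z|^\eta\}<\infty$. Moreover, either $\E|Z|^{-2}<\infty$, or $Z$ is normal and the loss is (\ref{rho}).
\end{assumption}

For $\eta=0$, the first condition only says that $X$ has finite risk. Both assumptions are in force unless stated otherwise.

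Call a family of functions $H$ \emph{tame} if the variables $H(Z)$ are uniformly integrable and $|H(z)|\le C\lambda(z)$ for $|z|\ge2$. By (\ref{basic}), $|\nabla_a^2W|$ is at most $C(1+|a+z|^{q-2})$ for loss (\ref{rho}), and at most $C(1+|z|^{-2})$ for loss (\ref{ell}). Also $\E|a+Z|^{-i}\le\E|Z|^{-i}<\infty$ for some $i>2-q$. Hence $\{\nabla_a^2W(a,\cdot):|a|\le1\}$ is tame. Taylor's formula gives, for $|a|\le1$,
\begin{equation}\label{taylor}
D(a,z)=P(a)+\gamma(z)z^\top a+|a|^2H_a(z),\qquad
\nabla_aD(a,z)=\nabla P(a)+\gamma(z)z+|a|\tilde H_a(z),
\end{equation}
with tame families $H_a$ and $\tilde H_a$.

Viewing $\gamma$ and $f$ as functions of the radius, define
\[
F(z)=\int_{|z|}^\infty t\,\gamma(t)f(t)\,dt,\qquad \kappa=\int F(z)\,dz=\frac1d\,\E\{\gamma(Z)|Z|^2\}\in(0,\infty).
\]
As in Berger (1975), the divergence theorem on balls gives, for bounded Lipschitz $g$,
\begin{equation}\label{stein}
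\E\{\gamma(Z)Z^\top g(\theta+Z)\}=\int\dv g(\theta+z)\,F(z)\,dz.
\end{equation}
The cost of a constant correction $a$ is $A(|a|)=\E\,D(a,Z)$.

\begin{lemma}\label{LA}
There is $\alpha>0$ such that, as $t\downarrow0$,
\[
A(t)\sim\alpha t^q/q,\qquad A'(t)\sim\alpha t^{q-1},\qquad A''(t)\sim\alpha(q-1)t^{q-2}.
\]
If $q<2$, then $\alpha=2\omega c_0$. For each $t_0>0$, $A(|a|)/\lambda(a)$ is bounded away from $0$ on $|a|\ge t_0$.
\end{lemma}
\noindent{\bf Proof.} By Anderson's theorem, $A(t)\ge\omega\rho(t^2)$ for loss (\ref{rho}), and
\[
A(t)\ge\E\big\{\ell(\omega t^2+(1-\omega)|Z|^2)-\ell((1-\omega)|Z|^2)\big\}
\]
for loss (\ref{ell}). The last expression is increasing in $t$, is at least $ct^2$ for $t\le1$, and is at least $\omega\ell(t^2)-\E\lambda(Z)$. This proves the final assertion, and shows that $A(t)\ge ct^2$ near $0$.

By tameness, $\E W(a,Z)$ is twice continuously differentiable near $a=0$, where its gradient vanishes. If $q<2$, the monotone density theorem gives $t\rho''(t)/\rho'(t)\to q/2-1$, and the term $P$ determines the three asymptotic relations. If $q=2$, then $P$ is twice continuously differentiable by (\ref{basic}), and $\alpha=A''(0)>0$. \qed

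\subsection{Flat priors with polynomial tails}

For $n\ge b\ge4$ and fixed $k,j\ge0$, put
\begin{equation}\label{w}
s=s(x)=(b^2+|x|^2)^{1/2},\qquad w(x)=s(x)^{-k}\,(1+|x|^2/n^2)^{-j/2}.
\end{equation}
In Sections 2 and 3, constants do not depend on $b$ or $n$. Let $\xi=-\nabla\log w$, $T=T(x,z)=w(x-z)/w(x)$, and
\[
J_w(a,x)=\E\{D(a,Z)\,T(x,Z)\}.
\]
A Bayes estimate for the prior density $w$ is $x+a$, where $a$ minimizes $J_w(\cdot,x)$. If $k+j>d$, then $w$ is integrable, and Tonelli's theorem gives, for every $g$,
\begin{equation}\label{fub}
\int\Delta_g(\theta)\,w(\theta)\,d\theta=\int J_w(g(x),x)\,w(x)\,dx.
\end{equation}
For $|z|\le s/2$, the derivatives of $w$ of order $i\le3$ at $x-z$ are bounded by $Cw(x)s^{-i}$. Therefore
\begin{equation}\label{near}
|T-1|+s|\nabla_xT|\le C\frac{|z|}{s},\qquad
|T-1-\xi^\top z|+s|\nabla_x(T-\xi^\top z)|\le C\frac{|z|^2}{s^2}.
\end{equation}
For all $z$, with $\Lambda=s(x)/s(x-z)$, we have
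\begin{equation}\label{far}
T\le1+\Lambda^{k+j},\qquad s|\nabla_xT|\le C(1+\Lambda^{k+j+1}).
\end{equation}

\begin{lemma}\label{Ltail}
Let $h$ be a positive non-decreasing function of $|z|$ with $h(2z)\le Ch(z)$. Suppose that $\nu\ge0$, $\E\{h(Z)|Z|^\nu\}<\infty$ and $0\le i<d+\nu$. Then $\E\{h(Z)(1+\Lambda^i);\,|Z|>s/2\}\to0$ as $b\to\infty$, uniformly in $x$.
\end{lemma}
\noindent{\bf Proof.} For $|z|>2s$ we have $\Lambda\le1$, so this region contributes $o(1)$. For $s/2<|z|\le2s$, the monotonicity of $f$ gives
\[
h(z)f(z)\le Cs^{-d-\nu}\,\E\{h(Z)|Z|^\nu;\,s/4<|Z|\le s/2\}=o(s^{-d-\nu}).
\]
Since $s(y)\ge\max(1,|y|)$, the integral of $1+\Lambda^i$ over $|z|\le2s$ is at most $Cs^{d+\nu}$. \qed

\begin{lemma}\label{Lexp}
Let $k+j<d+\eta$. The following hold as $b\to\infty$, uniformly in $x$, in $n\ge b$, and in $H$ ranging over a tame family.
\begin{enumerate}
\item[{\bf (a)}] $\E|H(Z)(T-1)|=o(1)$ and $\E\{\gamma(Z)ZT\}=\kappa\xi+o(1/s)$.
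\item[{\bf (b)}] If $k+j+1<d+\eta$, then $\E\{|H(Z)||\nabla_xT|\}=o(1/s)$ and $\nabla_x\E\{\gamma(Z)ZT\}=\kappa\nabla\xi+o(1/s^2)$.
\item[{\bf (c)}] For large $b$ and all $a$,
\[
|J_w(a,x)-A(|a|)|\le\tfrac12A(|a|)+C\min(|a|,1)/s,\qquad J_w(a,x)\ge\tfrac14A(|a|)-Cs^{-p}.
\]
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} Since $\E\{\gamma(Z)Z\}=0$ and $\E\{\gamma(Z)ZZ^\top\}=\kappa I_d$, the second assertions of (a) and (b) concern $\E\{\gamma(Z)Z(T-1-\xi^\top Z)\}$ and its derivative. Multiply each of the four integrands by the appropriate power of $s$. On $|z|\le s/2$, the result is at most $C(|H|+\lambda)\min(1,|z|/b)$, by (\ref{gam}) and (\ref{near}), and uniform integrability applies. On $|z|>s/2$, it is at most $C\lambda(1+\Lambda^i)$ by (\ref{gam}) and (\ref{far}), with $i=k+j$ in (a) and $i=k+j+1$ in (b), and Lemma \ref{Ltail} applies.

For (c), note that $J_w-A=\E\{D(a,Z)(T-1)\}$. For $|a|\le1$, this equals $o(1)|a|^q+O(|a|/s)$ by (\ref{taylor}) and (a). For $|a|>1$, it equals $o(1)\lambda(a)$ by (\ref{gam}) and (a). Lemma \ref{LA} gives the first inequality. The second follows from $A(t)\ge c\min(t,1)^q$ and Young's inequality. \qed

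\medskip
If $\eta>0$, take $j=0$ and $d<k<d+\eta$. Then (\ref{fub}) and part (c) give $\sup_\theta\Delta_g(\theta)\ge-Cb^{-p}$ for every $g$ and all large $b$. Thus $X$ is minimax, as is any estimator that dominates it.

\section{Risk analysis for Bayes estimators}

In this section the prior density is
\begin{equation}\label{prior}
\pi(\theta)=(b^2+|\theta|^2)^{-k/2}.
\end{equation}
For $k>d$, it is proportional to a Student density with $k-d$ degrees of freedom. The device of taking $b$ large goes back to Stein (1956). For squared error loss, Bhagwat et al.\ (2026) also secure minimaxity by enlarging the scale of a prior.

\subsection*{A. The form of the Bayes estimator}

The gain in risk will come from the divergence of the Bayes correction, so we need to approximate both the correction and its derivative.

\begin{lemma}\label{Lform}
Let $0<k<d-1+\eta$. For large $b$, $J_\pi(\cdot,x)$ has a unique minimizer $g(x)$. We have $g(0)=0$ and $g(x)=-\psi(r)x/r$ for $r=|x|>0$, where $\psi$ is positive and continuously differentiable. As $b\to\infty$, uniformly in $r>0$,
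\begin{equation}\label{psi}
\alpha\psi^{q-1}=\frac{\kappa kr}{s^2}\,\{1+o(1)\},\qquad
\frac{r\psi'}{\psi}=(p-1)\Big(1-\frac{2r^2}{s^2}\Big)+o(1).
\end{equation}
\end{lemma}
\noindent{\bf Proof.} We have $J_\pi(0,x)=0$, and by Lemma \ref{Lexp}(c), $J_\pi(a,x)\le0$ implies $A(|a|)\le Cb^{-p}$. Hence minimizers exist, and all lie in an open ball about $0$ whose radius $t_b$ is free of $x$ and tends to $0$. On this ball, the Hessian of $A(|a|)$ has eigenvalues $A''(|a|)$ and $A'(|a|)/|a|$, both positive and of order $|a|^{q-2}$. By Lemma \ref{Lexp}(a), the Hessian of $J_\pi(\cdot,x)$ differs from it by $o(|a|^{q-2})$. So $J_\pi(\cdot,x)$ is strictly convex on the ball, and the minimizer is unique. By orthogonal invariance it has the form $-\psi(r)x/r$, with $g(0)=0$.

Fix a unit vector $e$, and put
\[
G(t,r)=\frac{\partial}{\partial t}J_\pi(-te,re),\qquad v(r)=\E\{\gamma(Z)\,e^\top Z\;T(re,Z)\},\qquad \xi_0(r)=kr/s^2.
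\]
Then $G(0,r)=-v(r)$ and $v(0)=0$. Lemma \ref{Lexp} gives $v=\kappa\xi_0+o(1/s)$ and $v'=\kappa\xi_0'+o(1/s^2)$. Using the first relation for $r\ge b$, and integrating the second for $r<b$, we get $v=\kappa\xi_0\{1+o(1)\}$ uniformly in $r>0$. In particular $\psi>0$ and $G(\psi,r)=0$.

For $0<t<t_b$, the function $G$ is continuously differentiable. The Hessian estimate above, together with (\ref{taylor}) and Lemma \ref{Lexp}(b), gives
\[
G_t=\alpha(q-1)t^{q-2}\{1+o(1)\},\qquad G_r=-v'(r)+o(t^{q-1}/s).
\]
Integrating $G_t$ from $0$ to $\psi$ proves the first part of (\ref{psi}). Hence $\psi^{q-1}\le C/s$, and $G_r(\psi,r)=-\kappa\xi_0'+o(1/s^2)$. By the implicit function theorem,
\[
\frac{r\psi'}{\psi}=-\frac{rG_r}{\psi G_t}=\frac{r\{\xi_0'+o(1/s^2)\}}{(q-1)\xi_0}\,\{1+o(1)\}.
\]
This is the second part, because $r\xi_0'/\xi_0=1-2r^2/s^2$ and $1/(q-1)=p-1$. \qed

\subsection*{B. Dominance results}

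\begin{theorem}\label{dom}
Consider loss (\ref{rho}) or (\ref{ell}) under Assumptions \ref{A1} and \ref{A2}, with $d>p$ and $\E|Z|^{p-2}<\infty$. Let
\[
0<k<\min\{q(d-p),\;d-1+\eta\}.
\]
For all sufficiently large $b$, the Bayes estimator $\delta_\pi$ for prior (\ref{prior}) has the following properties.
\begin{enumerate}
\item[{\bf (a)}] Its risk is strictly smaller than that of $X$ at every $\theta$.
\item[{\bf (b)}] If $\eta>0$ and $k>d-p$, it is admissible and minimax.
\item[{\bf (c)}] If $k>d$, it is proper Bayes. Such a choice of $k$ is possible whenever $d>p^2$ and $\eta>1$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} {\bf (a)} Put $u(x)=\psi(r)/r$ and $c_*=(\kappa k/\alpha)^{p-1}$. By (\ref{psi}),
\begin{equation}\label{u}
u=\{c_*+o(1)\}\,r^{p-2}s^{2-2p},\qquad
\dv g=-u\Big(d-1+\frac{r\psi'}{\psi}\Big)\le-\{d-p-o(1)\}\,u.
\end{equation}
Since $p\ge2$, $g$ is bounded and Lipschitz. With $D_2(a,z)=D(a,z)-\gamma(z)z^\top a$, identity (\ref{stein}) yields
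\begin{equation}\label{split}
\Delta_g(\theta)\le-\{d-p-o(1)\}\int u(\theta+z)F(z)\,dz+\E\,D_2(g(\theta+Z),Z).
\end{equation}

We first dominate the last integrand. By concavity, for $|a|\le1$,
\[
D_2(a,z)\le P(a)+C\gamma(z)|a|^2\le C(1+|z|^{-2})|a|^q.
\]
Also $|g(x)|^q\le C|x|^ps(x)^{-2p}$. With $U=(1+|\theta|)^{p-2}s(\theta)^{2-2p}$, it follows that
\[
\frac{|g(\theta+z)|^q}{U}\le
\begin{cases}
C(1+|z|)^{p-2},&|z|\le s(\theta)/2,\\
C(1+|z|)^{p-2}\{s(\theta)/s(\theta+z)\}^p,&|z|>s(\theta)/2.
\end{cases}
\]
By Lemma \ref{Ltail} with $\nu=0$ and $i=p<d$, the second region contributes at most $o(U)$ to $\E D_2$. On the first, $D_2/U$ is bounded above by $C(1+|z|^{-2})(1+|z|)^{p-2}$. This has finite expectation, in the normal case as well since $d\ge3$. So, after division by $U$, Fatou's lemma bounds the upper limit of both terms in (\ref{split}).

Suppose that (a) fails. Then $\Delta_g(\theta)\ge0$ along a sequence of pairs $(b,\theta)$ with $b\to\infty$. By invariance, we may take $\theta=|\theta|e$ for a fixed unit vector $e$. Passing to a subsequence, we are in one of two cases.

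\emph{Case 1: $\theta\to\theta_0$.} For almost every $z$, $|g(\theta+z)|^q/U\to0$, while $u(\theta+z)/U$ tends to a positive multiple of $|\theta_0+z|^{p-2}$. Hence $\limsup\Delta_g(\theta)/U<0$, a contradiction.

\emph{Case 2: $|\theta|\to\infty$ and $|\theta|^2/s(\theta)^2\to\tau\in[0,1]$.} Now $u(\theta)/U\to c_*$. For each $z$, (\ref{psi}) gives
\[
\frac{u(\theta+z)}{u(\theta)}\to1,\qquad \frac{g(\theta+z)}{\psi(|\theta|)}\to-e,\qquad \frac{\psi(|\theta|)^q}{u(\theta)}\to\frac{\kappa k\tau}{\alpha}.
\]
Let $z\ne0$, $a\to0$ and $a/|a|\to-e$. Then $D_2(a,z)/|a|^q$ tends to $\alpha/q$ if $q<2$, and to $\frac12e^\top\nabla_a^2L(0,z)e$ if $q=2$. In both cases the limit has expectation $\alpha/q$. Consequently
\[
\limsup\frac{\Delta_g(\theta)}{u(\theta)}\le\kappa\Big\{\frac{k\tau}{q}-(d-p)\Big\}<0,
\]
again a contradiction.

{\bf (b)} We use the method of Blyth (1951). Choose $j\ge0$ with $d<k+j<d+\eta$, and write $w_n$ for (\ref{w}), so that $w_n\uparrow\pi$ as $n\to\infty$. Suppose that $\Delta_{\tilde g}\le\Delta_g$. By (\ref{fub}),
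\[
\int w_n(x)J_{w_n}(\tilde g(x),x)\,dx\le\int w_n(x)J_{w_n}(g(x),x)\,dx.
\]
For each $(a,x)$, $w_nJ_{w_n}\to\pi J_\pi$ by dominated convergence. By Lemma \ref{Lexp}(c) and $|g|\le Cs^{1-p}$, the left integrand is at least $-Cs^{-k-p}$, and the right one is at most $Cs^{-k-p}$ in absolute value. As $k+p>d$, Fatou's lemma and dominated convergence give
\[
\int\pi(x)J_\pi(\tilde g(x),x)\,dx\le\int\pi(x)J_\pi(g(x),x)\,dx,
\]
with a finite right side. The uniqueness in Lemma \ref{Lform} forces $\tilde g=g$ almost everywhere. So $\delta_\pi$ is admissible, and it is minimax by (a).

{\bf (c)} The inequality $q(d-p)>d$ is equivalent to $d>p^2$. \qed

\medskip
The case $q=p=2$ answers the question of Marchand \& Strawderman (2020).

\begin{corollary}\label{MS}
Let $X$ be a scale mixture of normals with $d\ge3$ and $\E|Z|^{-2}<\infty$. Under Assumption \ref{A1}, consider loss (\ref{rho}) with $\rho'(0)<\infty$, or loss (\ref{ell}). If $X$ has finite risk, it is dominated by a generalized Bayes estimator. This estimator can be chosen admissible if $\E\{\lambda(Z)|Z|^\eta\}<\infty$ for some $\eta>0$, and proper Bayes if this holds for some $\eta>1$ and $d\ge5$.
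\end{corollary}

\begin{remark}
\rm The condition $\E|Z|^{-2}<\infty$ is also needed for the cut-off points of Marchand and Strawderman to be positive. Corollary \ref{MS} includes bounded losses, such as reflected normal loss, and $\ell(t)=t^\beta$ for every $\beta\in(0,1]$. For a model with all moments finite, the range $0<k<2(d-2)$ is the same for all these losses. Only the required size of $b$ depends on the loss and the model.
\end{remark}

\section{Dimensions admitting a proper Bayes minimax estimator}

\subsection*{A. The loss function}

In this section $Z\sim N_d(0,I_d)$, with density $\phi$, and the loss is (\ref{rho}). Any other known variance can be absorbed into $\rho$. Assumption \ref{A2} holds for every $\eta$. We write $\phi_v$ for the $N_d(0,vI_d)$ density, and $\eps$ for a positive exponent that may decrease from line to line. In parts A to C we also assume the following.

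\begin{assumption}\label{A3}
$\rho'(t)=c_0t^{q/2-1}\{1+O(t^\eps)\}$ as $t\downarrow0$, and $\liminf_{t\to\infty}\sqrt t\,\rho'(t)>0$.
\end{assumption}

Examples are $\rho(t)=t^{q/2}$ for $1<q\le2$, and $\rho(t)=(1+t/\tau)^\beta-1$ for $\tau>0$ and $1/2\le\beta\le1$. The latter have $q=2$.

Put $\Phi(z)=(1-\omega)\rho(|z|^2)$, so that $\nabla F=-\phi\nabla\Phi$. Separating the cases $|z|\ge2|a|$ and $|z|<2|a|$, we obtain
\begin{equation}\label{hold}
|\nabla\Phi(a+z)-\nabla\Phi(z)|\le C\min\{|a|^{q-1},\;|a|(1+|z|^{q-2})\},\qquad|a|\le1.
\end{equation}
If $q=2$, the representation of $\rho'$ as a Laplace transform gives
\[
t|\rho''(t)|+t^2\rho'''(t)\le C\{\rho'(0)-\rho'(t)\}\le C\min(t^\eps,1).
\]
Hence $|\nabla^3\Phi(z)|\le C\min(|z|^{2\eps},1)/|z|$, and $\nabla^2\Phi$ is bounded and uniformly H\"older continuous. If $q<2$, then $A(t)=\omega\rho(t^2)+O(t^2)$. In either case,
\begin{equation}\label{rate}
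A(t)=(\alpha/q)\,t^q\{1+O(t^\eps)\}\qquad\text{as }t\downarrow0.
\end{equation}

\subsection*{B. Further technical results}

The first lemma limits the average shrinkage of an arbitrary minimax estimator. Its proof is modelled on the logarithmic Caccioppoli inequality of nonlinear potential theory (e.g., Heinonen et al., 1993). For $r=|x|\ge1$, define
\[
t(x)=|g(x)|\;\mathbb I\{|g(x)|\le r^{-1/2}\},\qquad \Gamma(x)=(\alpha/\kappa)\,t(x)^{q-1},
\]
and let $S_d$ be the area of the unit sphere.

\begin{lemma}\label{Lmini}
Suppose that $\Delta_g(\theta)\le0$ for all $\theta$. Then, for all large $R$:
\begin{enumerate}
\item[{\bf (a)}] $\int_{|x|\le R}A(|g(x)|)\,dx\le CR^{d-p}$;
\item[{\bf (b)}] if $p\le d\le p^2$, then $\;S_d^{-1}\int_{1\le|x|\le R}r^{1-d}\,\Gamma(x)\,dx\le d\log R+C$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} {\bf (a)} Take $b=R$, $k=d+1$ and $j=0$. By (\ref{fub}) and Lemma \ref{Lexp}(c), $\int wA(|g|)\le CR^{-p}\int w\le CR^{-p-1}$. On $B(0,R)$ we have $w\ge cR^{-d-1}$, and the result follows.

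{\bf (b)} By (a) and H\"older's inequality, the averages of $t^q$, $t$ and $\Gamma$ over a shell $\{r'\le|x|\le2r'\}$ are, respectively,
\begin{equation}\label{avg}
O(r'^{\,-p}),\qquad O(r'^{\,1-p}),\qquad O(1/r').
\end{equation}
Take $k=d-p$, $j=p+1$, $n=R$, and a fixed large $b$. Then $|\xi|\le(d-p)/r+Cr/(R^2+r^2)$. For normal $Z$, the region $|Z|>s/2$ contributes exponentially little to the expectations in Lemma \ref{Lexp}. So (\ref{taylor}) and (\ref{near}) give, for $|a|\le1$,
\[
J_w(a,x)\ge A(|a|)-\kappa|a||\xi|-C|a|^q/s-C|a|/s^2.
\]
By Lemma \ref{Lexp}(c), there is $r_0\ge b$, free of $R$, such that $J_w(a,x)\ge0$ when $r\ge r_0$ and $|a|>r^{-1/2}$. Using (\ref{rate}) and $\alpha t^q=\kappa t\Gamma$, we get for $r\ge r_0$
\[
J_w(g(x),x)\ge\frac{\kappa t}{q}\Big\{\Gamma-\frac{q(d-p)}r\Big\}-C\Big\{\frac{t^q}{r^\eps}+\frac t{r^2}+\frac{tr}{R^2+r^2}\Big\}.
\]
We have $w\le r^{p-d}\min\{1,(R/r)^{p+1}\}$. Summing (\ref{avg}) over dyadic shells shows that the integral of $w$ times the last bracket is bounded uniformly in $R$. The ball $B(0,r_0)$ contributes at least $-C$ to (\ref{fub}). Next, $q(d-p)\le d$, $t$ is a constant multiple of $\Gamma^{p-1}$, and $\Gamma^{p-1}(\Gamma-d/r)\ge(d/r)^{p-1}(\Gamma-d/r)$. Thus (\ref{fub}) implies
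\[
\int_{r\ge r_0}w\,r^{1-p}\,(\Gamma-d/r)\,dx\le C.
\]
Finally, $wr^{1-p}$ equals $r^{1-d}\{1+O(r^{-2}+r^2/R^2)\}$ for $r\le R$, and is at most $r^{1-d}(R/r)^{p+1}$ for $r>R$. By (\ref{avg}), replacing it by $r^{1-d}\,\mathbb I\{r\le R\}$ changes the integral by a bounded amount. This gives (b). \qed

\medskip
Now let $\pi$ be an arbitrary probability measure on $\R^d$, on which constants may depend. Let $\E_x$ denote posterior expectation of functions of $z=x-\theta$, and set
\[
m=\phi*\pi,\qquad M=F*\pi,\qquad \mu(x)=\E_xz=-\nabla\log m,\qquad V(x)=\E_x\nabla\Phi(z)=-\frac{\nabla M}{m}.
\]
The Bayes correction will control $V$, whereas the propriety of $\pi$ concerns $\nabla\log M=-Vm/M$. The next three lemmas serve to show that $m/M$ is close to $1/\kappa$ wherever $V$ is small on a large ball.

We use two standard facts. First, $\nabla\mu=I_d-\mathrm{Cov}_x(z)$. Second, $|\mu(x)|\le C(1+|x|)$, which follows from Jensen's inequality and $\E_xe^{|z|^2/2}=\phi(0)/m(x)\le Ce^{(|x|+C)^2/2}$.

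\begin{lemma}\label{Lloc}
There are $c_1\in(0,1)$ and $K_0\ge1$ with the following property. Let $R$ be large, $|x|\le3R$ and $K_0\le K\le R/\log_2R$. If the set $\{|V|\ge c_1\}\cap B(x,2K\log_2R)$ has volume at most $c_1K^d$, then $|\mu(x)|\le CK$.
\end{lemma}
\noindent{\bf Proof.} Let $\Sigma=d-\dv\mu$ be the trace of the posterior covariance. We first show that, for suitable $c_1$ and $C_1$,
\begin{equation}\label{imp}
|V|<c_1\quad\text{implies}\quad|\mu|\le C_1(1+\Sigma).
\end{equation}
Suppose that $|\mu|>C_1(1+\Sigma)$, with $C_1\ge8$, and put $e=\mu/|\mu|$. The event $|z-\mu|\le|\mu|/2$ has posterior probability at least $1/2$. On it, $e^\top z\ge|z|/3$ and $|z|\ge1$, so $e^\top\nabla\Phi(z)\ge c$ by Assumption \ref{A3}. The quantity $e^\top\nabla\Phi(z)$ is negative only if $e^\top z<0$. In that case $|z-\mu|\ge\max(|z|,|\mu|)$, and so
\[
|\nabla\Phi(z)|\le C(1+|z|)\le C|z-\mu|^2/|\mu|.
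\]
Hence $e^\top V\ge c/2-C/C_1$, which proves (\ref{imp}) for large $C_1$ and small $c_1$.

Next, let $B(x',K)\subset B(x,2K\log_2R)$ and $\mu(x')\ne0$. Consider the cone of points $y=x'-\tau e'$, where $0<\tau\le K$, $|e'|=1$ and $e'^\top\mu(x')\ge|\mu(x')|/2$. Since $\nabla\mu\le I_d$, on this cone
\[
|\mu(y)|\ge e'^\top\mu(y)\ge|\mu(x')|/2-K.
\]
The volume of the cone is a fixed multiple of $K^d$. If $c_1$ is small enough, then $|V|<c_1$ on at least half of it. By (\ref{imp}) and the divergence theorem,
\[
|\mu(x')|/2-K\le CK^{-d}\int_{B(x',K)}(1+\Sigma)\le C+\frac CK\sup_{B(x',K)}|\mu|.
\]
For $K_0$ large, this gives $|\mu(x')|\le CK+\frac12\sup_{B(x',K)}|\mu|$. Iterate this $\lceil\log_2R\rceil$ times, starting from $x$, and use $|\mu|\le CR$ on $B(0,5R)$. \qed

\begin{lemma}\label{Lpost}
Let $\bar\mu(x)=\sup_{B(x,1)}|\mu|$.
\begin{enumerate}
\item[{\bf (a)}] For all $x$, $|\nabla\log M(x)|\le C\{1+\bar\mu(x)\}$.
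\item[{\bf (b)}] At points where $\bar\mu\le C_2$, we have $\E_xe^{|z|/\sqrt d}\le C$, $m\le CM$ and $|\nabla\log M|\le C\min(|V|,1)$, with $C$ depending on $C_2$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} For a unit vector $h$, $\E_xe^{h^\top z}=e^{1/2}m(x-h)/m(x)\le e^{1/2+\bar\mu}$. Hence $\E_xe^{|z|/\sqrt d}\le2d\,e^{1/2+\bar\mu}$, and $\E_x|z|\le C(1+\bar\mu)$. The function
\begin{equation}\label{beta}
\beta(z)=\frac{F(z)}{\phi(z)}=(1-\omega)\int_0^\infty\rho'(|z|^2+\tau)\,e^{-\tau/2}\,d\tau
\end{equation}
is positive, bounded and non-increasing in $|z|$, and $M/m=\E_x\beta(z)$. Being completely monotone, $\rho'$ is log-convex, so $\rho'(t+1)\ge c\rho'(t)$ for $t\ge1$. It follows that $|\nabla\Phi(z)|\le C(1+|z|)\beta(z)$. By the covariance inequality,
\[
|\nabla\log M|=\frac{|V|}{\E_x\beta}\le C\,\frac{\E_x\{(1+|z|)\beta\}}{\E_x\beta}\le C\,\E_x(1+|z|),
\]
which proves (a). In (b), the bound on $\E_x|z|$ gives $\E_x\beta\ge c$ by Markov's inequality, and the remaining claims follow from the last display. \qed

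\begin{lemma}\label{Ltaub}
Let $\chi=\phi$ or, when $q=2$, $\chi=\phi\,\partial_i\partial_j\Phi$. Suppose that $N\ge4$, and that $|\mu|\le C_2$ and $|M/M(x)-1|\le C_2/N$ on $B(x,N)$. Then
\[
\Big|\frac{(\chi*\pi)(x)}{M(x)}-\frac1\kappa\int\chi\Big|\le CN^{-\eps},
\]
where $C$ and $\eps$ do not depend on $x$ or $N$.
\end{lemma}
This is a quantitative Tauberian statement of Wiener's type. It is proved in the Appendix.

\subsection*{C. The critical dimension}

\begin{theorem}\label{non}
Let $X\sim N_d(\theta,I_d)$, and consider loss (\ref{rho}) under Assumptions \ref{A1} and \ref{A3}. A proper Bayes minimax estimator of $\theta$ exists if and only if $d>p^2$.
\end{theorem}
\noindent{\bf Proof.} Existence for $d>p^2$ follows from Theorem \ref{dom}. Let $d\le p^2$, and suppose that $X+g(X)$ is minimax and is Bayes for a probability measure $\pi$. Since $X$ has constant finite risk, $\Delta_g\le0$, and $g(x)$ minimizes the posterior loss for almost every $x$. Thus
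\begin{equation}\label{foc}
-V=\nabla P(g)+\E_x\{\nabla\Phi(g+z)-\nabla\Phi(z)\}.
\end{equation}
By (\ref{hold}) and Lemma \ref{Lmini}(a),
\begin{equation}\label{Vp}
\min(|V|,1)\le C\min(|g|,1)^{q-1},\qquad\int_{B(0,R)}\min(|V|,1)^p\,dx\le CR^{d-p}.
\end{equation}
If $d<p$, then $V=0$ and $M$ is constant, which contradicts $\int M=\kappa$. So assume that $p\le d\le p^2$. We claim that, for large $R$ and $\mathcal S=\{R\le|x|\le2R\}$,
\begin{equation}\label{claim}
\int_{\mathcal S}\big(|\nabla\log M|-\Gamma\big)_+\,dx\le CR^{d-1-\eps}.
\end{equation}
Put $N=R^{1/(4d^2)}$, and call $x\in\mathcal S$ \emph{good} if $\int_{B(x,3N)}\min(|V|,1)^p\le N^{-3d}$.

\emph{Step 1: points that are not good.} By (\ref{Vp}), Fubini's theorem and Markov's inequality, these have volume at most $CN^{4d}R^{d-p}=CR^{d-p+1/d}$. By (\ref{Vp}) again, Lemma \ref{Lloc} applies at every point of $B(0,3R)$ with $K$ a large multiple of $R^{1-p/d}$. Lemma \ref{Lpost}(a) then gives $|\nabla\log M|\le CR^{1-p/d}$ on $\mathcal S$. Since $p\ge2$, these points contribute at most $CR^{d-1-1/d}$ to (\ref{claim}).

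\emph{Step 2: the posterior at a good point $x$.} For large $R$, Lemma \ref{Lloc} applies with $K=K_0$ at every point of $B(x,2N)$, so $|\mu|\le C$ there. By Lemma \ref{Lpost}(b), $|\nabla\log M|\le C\min(|V|,1)$ on $B(x,N)$. Morrey's inequality with exponent $2d\ge p$ bounds the oscillation of $\log M$ on $B(x,N)$ by
\[
CN^{1/2}\Big(\int_{B(x,N)}|\nabla\log M|^{2d}\Big)^{1/(2d)}\le CN^{1/2}N^{-3/2}=C/N.
\]
Lemma \ref{Ltaub} now gives
\begin{equation}\label{flat}
\frac{m(x)}{M(x)}=\frac1\kappa+O(R^{-\eps}),\qquad\text{and, if }q=2,\quad \E_x\nabla^2\Phi(z)=\E\nabla^2\Phi(Z)+O(R^{-\eps}).
\end{equation}

\emph{Step 3: good points with $|g|>r^{-1/2}$.} Here $|\nabla\log M|\le C\min(|g|,1)^{q-1}\le CR^{1/2}A(|g|)$. By Lemma \ref{Lmini}(a), they contribute at most $CR^{d-3/2}$.

\emph{Step 4: the remaining good points.} Here $|g|=t\le R^{-1/2}$. If $q=2$, then (\ref{foc}) reads
\[
-V=\Big(\int_0^1\E_x\nabla_a^2L(\tau g,z)\,d\tau\Big)g.
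\]
By H\"older continuity and (\ref{flat}), the matrix is $\alpha I_d+O(R^{-\eps})$. So $|\nabla\log M|=|V|m/M\le(1+CR^{-\eps})\Gamma$, and (\ref{avg}) completes the proof of (\ref{claim}).

If $q<2$, then (\ref{foc}), (\ref{hold}), (\ref{flat}) and Assumption \ref{A3} give
\[
|\nabla\log M|\le(1+CR^{-\eps})\,\Gamma+Ct\,\E_x(1+|z|^{q-2}).
\]
To integrate the last term, note that $p(2-q)=p-q<d$. Let $Q$ be a cube of diameter $1$, and $Q^*$ the set of points within distance $1$ of it. On $Q$ we have $m\ge c\,\pi(Q^*)$, so Fubini's theorem gives $\int_Q\E_x\{|z|^{q-p};|z|\le1\}\,dx\le C$. Hence $\int_{\mathcal S}\{\E_x(1+|z|^{q-2})\}^p\,dx\le CR^d$ by Jensen's inequality. By H\"older's inequality and (\ref{avg}), the last term contributes at most $CR^{(d-p)/q+d/p}=CR^{d+1-p}$. As $p>2$, (\ref{claim}) follows.

\emph{Conclusion.} Summing (\ref{claim}) over dyadic shells and using Lemma \ref{Lmini}(b), we obtain
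\[
S_d^{-1}\int_{1\le|x|\le R}r^{1-d}\,|\nabla\log M|\,dx\le d\log R+C.
\]
The mean of $\log M$ over the sphere of radius $R$ is therefore at least $-d\log R-C$. By Jensen's inequality, the mean of $M$ over that sphere is at least $cR^{-d}$, for all large $R$. So $\int M=\infty$, whereas $\int M=\kappa$. \qed

\medskip
We can now classify all concave power losses, including those outside Assumption \ref{A1}.

\begin{corollary}
Let $X\sim N_d(\theta,\sigma^2I_d)$ with $\sigma^2$ known, and consider loss (\ref{power}) with $0<q\le2$. A proper Bayes minimax estimator exists if and only if $q\le1$ or $d>q^2/(q-1)^2$. For $q\le1$, $X$ itself is such an estimator.
\end{corollary}
\noindent{\bf Proof.} For $q>1$, apply Theorem \ref{non}. For $q\le1$, subadditivity gives $|D(a,z)|\le|a|^q$, and Anderson's theorem gives $A(t)\ge\omega t^q$. Take prior (\ref{prior}) with $k=d+1$. By (\ref{near}), (\ref{far}) and Lemma \ref{Ltail}, none of which involves the loss, $\E|T-1|\to0$ uniformly as $b\to\infty$. Hence $J_\pi(a,x)\ge\{\omega-o(1)\}|a|^q$, and $X$ is Bayes for large $b$. Having constant risk, it is minimax. \qed

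\subsection*{D. A proper Bayes minimax estimator in four dimensions}

The growth condition in Assumption \ref{A3} cannot be dropped. When $\rho$ grows logarithmically, a distant prior pulls the estimate away from $x$ by an amount of order $1/|x|$, as a James--Stein estimator does. The loss below satisfies Assumption \ref{A1} with $q=2$, as well as the first part of Assumption \ref{A3}.

\begin{theorem}\label{four}
Let $X\sim N_4(\theta,I_4)$ and $\rho(t)=\log(1+t/\tau)+\epsilon(1-e^{-t})$. There are $\epsilon,\tau>0$ such that, for all $\omega$ sufficiently close to $1$, the Bayes estimator under loss (\ref{rho}) for the point mass at $0$ has risk strictly smaller than that of $X$ at every $\theta$.
\end{theorem}
\noindent{\bf Proof.} For a vector field $u$, put $G_u(\theta)=2\,\E\{u(Z)^\top u(\theta+Z)\}-\E|u(\theta+Z)|^2$. Let
\[
u_\tau(x)=\Big(\frac1{\tau+|x|^2}+\epsilon e^{-|x|^2}\Big)x,\qquad\tau\ge0,
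\]
so that $u_\tau(x)=\rho'(|x|^2)x$ for $\tau>0$. We first choose $\epsilon$ and $\tau$ so that
\begin{equation}\label{Gpos}
G_{u_\tau}(\theta)\ge c/(1+|\theta|^2)\qquad\text{for all }\theta.
\end{equation}

For $u^*(x)=x/|x|^2$, we have $\dv u^*=2/|x|^2$ and $\phi u^*=-\nabla\int_0^1(v/2)\phi_v\,dv$. In four dimensions, $\E|\theta+\sqrt vZ|^{-2}=(1-e^{-|\theta|^2/(2v)})/|\theta|^2$. Integration by parts gives
\[
G_{u^*}(\theta)=\frac1{|\theta|^2}\int_0^12v\,\big(e^{-|\theta|^2/2}-e^{-|\theta|^2/(2v)}\big)\,dv.
\]
This is continuous and positive, with value $1/2$ at $0$. Next, $G_{u_0}=G_{u^*}+\epsilon G_1+\epsilon^2G_2$ with bounded $G_1$ and $G_2$. One term of $G_1$ is
\[
2\,\E\{e^{-|Z|^2}Z^\top u^*(\theta+Z)\}=\tfrac43\,\E\{e^{-|Z|^2}|\theta+Z|^{-2}\}\ge c/(1+|\theta|^2).
\]
All other terms of $G_1$ and $G_2$ contain the factor $e^{-|\theta+Z|^2}$, and they decay exponentially in $|\theta|$. So $G_1+\epsilon G_2\ge c/|\theta|^2$ outside a fixed ball, for all $\epsilon\le1$. Inside that ball, $G_{u^*}$ dominates when $\epsilon$ is small. Fix such an $\epsilon$. Then (\ref{Gpos}) holds for $\tau=0$.

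To pass to $\tau>0$, let $F_\tau$ vanish at infinity and satisfy $\nabla F_\tau=-\phi u_\tau$, so that the first expectation in $G_{u_\tau}$ is $\int\dv u_\tau(\theta+z)F_\tau(z)\,dz$. Direct calculation gives $|u_\tau|\le|u_0|$ and
\begin{gather*}
|\dv u_\tau(x)|\le C|x|^{-2},\qquad|\dv(u_\tau-u_0)(x)|=\frac{2\tau^2}{|x|^2(\tau+|x|^2)^2}\le2\sqrt\tau\,|x|^{-3},\\
F_0(z)\le C(1+|z|^{-1/2})\phi(z),\qquad0\le F_0(z)-F_\tau(z)\le\sqrt\tau\,\phi(z)/|z|.
\end{gather*}
Hence
\[
G_{u_0}-G_{u_\tau}\le C\sqrt\tau\;\E\big\{|Z|^{-1}|\theta+Z|^{-2}+(1+|Z|^{-1/2})|\theta+Z|^{-3}\big\}\le\frac{C\sqrt\tau}{1+|\theta|^2},
\]
the singularities having total order less than $4$. So (\ref{Gpos}) holds for some $\tau>0$, which we fix. Write $u=u_\tau$.

The Bayes correction $g(x)$ minimizes $\omega\rho(|a|^2)+(1-\omega)\rho(|x+a|^2)$ over $a$. Since $\rho(|x|^2)-\rho(|x+a|^2)\le\rho(|a|^2)+C$, it satisfies $(2\omega-1)\rho(|g|^2)\le C(1-\omega)$. So it is uniformly small for $\omega$ near $1$, and it solves
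\[
u(g)=-\zeta\,u(x+g),\qquad\zeta=(1-\omega)/\omega.
\]
Here $\nabla u(0)=\rho'(0)I_4$ and $|\nabla^iu(x)|\le C(1+|x|)^{-1-i}$ for $i\le2$. For small $\zeta$, this equation therefore has a unique small solution, which is smooth. The equation and its derivative in $x$ give
\[
g=-\frac{\zeta}{\rho'(0)}\,(u+h),\qquad(1+|x|)\,|h(x)|+(1+|x|)^2\,|\nabla h(x)|\le C\zeta.
\]
Using the concavity of $\rho$, and (\ref{stein}) for the cross term involving $h$, we conclude that
\[
\Delta_g(\theta)\le\rho'(0)\,\E|g(\theta+Z)|^2+2(1-\omega)\,\E\{u(Z)^\top g(\theta+Z)\}
=-\frac{\zeta^2}{\rho'(0)}\Big\{G_u(\theta)+\frac{O(\zeta)}{1+|\theta|^2}\Big\}.
\]
By (\ref{Gpos}), this is negative for all $\theta$ when $\zeta$ is small. \qed

\section{Concluding remarks}

Under balanced losses (\ref{rho}) and (\ref{ell}), the estimator $X$ can be improved upon by admissible Bayes estimators, and one family of priors serves for all the models and losses considered. For a normal mean, the number five in Strawderman's theorem is a feature of the loss. Under Assumption \ref{A3} it becomes $\lfloor p^2\rfloor+1$, which takes every integer value from five upwards. Without the growth condition, four dimensions can suffice.

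Several questions remain. Theorem \ref{dom} does not give an explicit lower bound for $b$. The non-existence result is confined to normal models and to loss (\ref{rho}). We do not know whether a loss with $\rho'(0)<\infty$ can admit a proper Bayes minimax estimator of a three-dimensional normal mean. Finally, the case of an unknown scale is not treated here.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{Ltaub}}

Translate $\pi$ and multiply it by a constant, so that $x=0$ and $M(0)=1$. Let $\pi'$ be its restriction to $B(0,N/2)$, and let $M'=F*\pi'$. Since $F\ge c$ on $B(0,1)$ and $M\le C$ on $B(0,N)$, $\pi'$ gives mass at most $C$ to every unit ball. As $F+|\chi|\le C\phi$, both $M'$ and $\chi*\pi'$ are bounded on $\R^d$. Since $\chi/\phi$ is bounded and H\"older continuous, we also have
\begin{equation}\label{app1}
|(\chi*\pi')(y)-(\chi*\pi')(0)|\le C|y|^\eps.\tag{A.1}
\end{equation}
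For $|y|\le N/4$, Lemma \ref{Lpost}(b) gives $\{\phi*(\pi-\pi')\}(y)\le m(y)\,\E_y\mathbb I\{|z|\ge N/4\}\le Ce^{-cN}$. Together with the hypothesis on $M$ and the boundedness of $M'$, this yields
\begin{equation}\label{app2}
(\chi*\pi)(0)=(\chi*\pi')(0)+O(1/N),\qquad|M'(y)-1|\le C(1+|y|)/N\quad\text{for all }y.\tag{A.2}
\end{equation}

By (\ref{beta}), $F/\phi$ is a completely monotone function of $|z|^2$. Hence $F=\int_{(0,1]}\phi_v\,\nu(dv)$ for a measure $\nu$ of mass $\kappa$, and its Fourier transform is $\hat F(y)=\int e^{-v|y|^2/2}\,\nu(dv)$. Thus $\hat F\ge\kappa\hat\phi$, and every derivative of $\hat F$ is bounded by a polynomial times $\hat F$. Bounds by a polynomial times $\hat F$ also hold for $\hat\chi$ and all its derivatives. For the second choice of $\chi$, this follows from the identity
\[
\phi\,\partial_i\partial_j\Phi=-\partial_i\partial_jF-z_j\,\partial_iF.
\]
So $\hat\chi/\hat F$ and all its derivatives have polynomial growth. For $0<v\le1$, the formula $\hat K_v=\hat\phi_v\hat\chi/\hat F$ therefore defines a Schwartz function $K_v$ with
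\[
K_v*F=\phi_v*\chi,\qquad\int K_v=\frac1\kappa\int\chi,\qquad\int(1+|y|)\,|K_v(y)|\,dy\le Cv^{-n_0},
\]
for a fixed $n_0\ge1$. The last bound holds because the $L^1$ norms of the derivatives of $\hat K_v$ up to order $d+2$ are bounded by a power of $1/v$. By (\ref{app1}) and (\ref{app2}),
\[
(\chi*\pi')(0)=(K_v*M')(0)+O(v^{\eps/2})=\frac1\kappa\int\chi+O\big(v^{-n_0}/N+v^{\eps/2}\big).
\]
The choice $v=N^{-1/(2n_0)}$ completes the proof. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 170--176.

Berger, J.O. (1975). Minimax estimation of location vectors for a wide class of densities. \emph{Ann. Statist.}, 3, 1318--1328.

Bhagwat, P., Strawderman, W.E. \& George, E.I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

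Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22, 22--42.

Brandwein, A.C. \& Strawderman, W.E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. \emph{Ann. Statist.}, 8, 279--284.

Brown, L.D. (1979). A heuristic method for determining admissibility of estimators, with applications. \emph{Ann. Statist.}, 7, 960--994.

Dey, D.K., Ghosh, M. \& Strawderman, W.E. (1999). On estimation with balanced loss functions. \emph{Statist. Probab. Lett.}, 45, 97--101.

Fourdrinier, D., Mezoued, F. \& Strawderman, W.E. (2013). Bayes minimax estimation under power priors of location parameters for a wide class of spherically symmetric distributions. \emph{Electron. J. Stat.}, 7.

Fourdrinier, D., Strawderman, W.E. \& Wells, M.T. (1998). On the construction of Bayes minimax estimators. \emph{Ann. Statist.}, 26, 660--671.

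Heinonen, J., Kilpel\"ainen, T. \& Martio, O. (1993). \emph{Nonlinear Potential Theory of Degenerate Elliptic Equations}. Oxford University Press.

Hobbad, L., Marchand, \'E. \& Ouassou, I. (2021). On shrinkage estimation of a spherically symmetric distribution for balanced loss functions. arXiv:2102.13083.

Jafari Jozani, M., Marchand, \'E. \& Parsian, A. (2006). On estimation with weighted balanced-type loss function. \emph{Statist. Probab. Lett.}, 76, 773--780.

Jafari Jozani, M., Marchand, \'E. \& Parsian, A. (2012). Bayesian and robust Bayesian analysis under a general class of balanced loss functions. \emph{Statist. Papers}, 53, 51--60.

Kubokawa, T., Marchand, \'E. \& Strawderman, W.E. (2015). On improved shrinkage estimators for concave loss. \emph{Statist. Probab. Lett.}, 96, 241--246.

Marchand, \'E. \& Strawderman, W.E. (2020). On shrinkage estimation for balanced loss functions. \emph{J. Multivariate Anal.}, 175, 104558. arXiv:1904.03171.

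Maruyama, Y. (2003). Admissible minimax estimators of a mean vector of scale mixtures of multivariate normal distributions. \emph{J. Multivariate Anal.}, 84, 274--283.

Maruyama, Y. \& Takemura, A. (2008). Admissibility and minimaxity of generalized Bayes estimators for spherically symmetric family. \emph{J. Multivariate Anal.}, 99, 50--73.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1, 197--206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1135--1151.

Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. \emph{Ann. Math. Statist.}, 42, 385--388.

Strawderman, W.E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, 1, 51--55.
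\par}

\end{document}
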